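# A Short Proof of the Complexity Bound for the Peng-Wei Semidefinite Program

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

The Peng-Wei semidefinite program (SDP) is a convex relaxation of the problem of dividing $n$ points into $k$ clusters. The main theorem of Li [8] states that an $\epsilon$-optimal feasible solution can be computed in $O(n^4\sqrt{\log n}/\epsilon)$ arithmetic operations, and its proof rests on Renegar's Smoothed Scheme. We give a short, self-contained proof of this bound that uses one run of the accelerated gradient method on a quadratic penalty, followed by an explicit rounding formula. The argument also removes the logarithm. It gives $O(n^4/\epsilon)$ operations, with a constant independent of $k$ and of the data.

## 2 Introduction

Peng and Wei [12] introduced their SDP as a relaxation of $k$-means, and Ling and Strohmer [9] gave conditions under which it recovers an optimal graph cut. The program is costly to solve because it combines a semidefinite constraint with about $n^2$ sign constraints. Eisenach and Liu [5] applied Renegar's first-order method [13] and obtained $\tilde O(n^6/(k^2\epsilon))$ operations. Li [8, Theorem 11], the closest earlier work, uses the same method to arrive at $O(n^4\sqrt{\log n}/\epsilon)$. We know of no other proof of that bound.

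Li's argument lifts the program to matrices of order $n^2+n$, rescales it, and converts it into an eigenvalue maximization problem. It then constructs a starting point and a projection onto the lifted constraints. The convergence analysis is imported from [13, Theorem 7.2], which requires exponential smoothing of the spectrum and an outer loop that searches for a suitable objective level.

We replace these steps with two observations. First, an error in the row sums can be repaired by a formula whose effect on both cone constraints is immediate. Second, if the program is homogenized and the square of the scale variable is added to the objective, then relative accuracy follows from the inequality $s^2+\Delta^2\ge 2s\Delta$. The problem, the accuracy criterion and the cost model are those of [8]. The algorithm is different: Li states the bound for Algorithm 7 of [8], and we prove it for a simpler method, making no claim about the iterates of Algorithm 7. No lemma of [5], [8] or [13] is used, and the convergence rate of the gradient method is proved as well.

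Several ingredients come from earlier work.

- The reference matrix $F$ is due to Eisenach and Liu [5]. Measuring error relative to $F$, and restoring feasibility along a ray from $F$, are Renegar's ideas [13].
- Accelerated quadratic penalty methods were analyzed by Lan and Monteiro [7].
- Squared gauges are used by Liu and Grimmer [10]. The link between relative accuracy and a homogeneous function plus a linear term appears in Dragomir and Nesterov [4].
- The repair of row sums resembles a linearized Sinkhorn scaling step. It plays the role that the rounding step of Altschuler, Weed and Rigollet [1] plays in optimal transport.

Section 3 states the problem. Section 4 converts it into a homogeneous form and gives the rounding formula. Section 5 describes the algorithm, and Section 6 proves the complexity bound.

### 2.1 Notation

$\mathbb S^n$ is the space of symmetric $n\times n$ matrices with inner product $\langle A,B\rangle=\operatorname{Tr}(AB)$, and $\mathbb S^n_+$ is the positive semidefinite cone. All norms are Euclidean, including the Frobenius norm on matrices and the norms on product spaces. The all-ones vector is $\mathbf 1$, and $J=\mathbf 1\mathbf 1^T$. We write $X\ge0$ for entrywise nonnegativity and $P_K$ for the projection onto a closed convex set $K$.

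We use three textbook facts (see [3]).

- The function $\frac12\operatorname{dist}(x,K)^2$ is convex, and its gradient $x-P_K(x)$ is $1$-Lipschitz.
- For $A\in\mathbb S^n$, the matrix $A_-:=A-P_{\mathbb S^n_+}(A)$ is obtained by replacing the positive eigenvalues of $A$ with zero.
- If $\Phi$ is convex with $\beta$-Lipschitz gradient and $\ell$ is its linearization at $y$, then $\ell(x)\le\Phi(x)\le\ell(x)+\frac\beta2\|x-y\|^2$.

## 3 Problem Formulation

Let $L\in\mathbb S^n$. In clustering, $L$ is a graph Laplacian, but we do not need this. The Peng-Wei SDP is

$$
\underset{X\in\mathbb S^n}{\text{minimize}}\ \langle L,X\rangle\quad\text{subject to}\quad X\succeq0,\quad X\ge0,\quad X\mathbf 1=\mathbf 1,\quad \operatorname{Tr}X=k. \tag{1}
$$

For $k=1$ the only feasible matrix is $J/n$, and for $k=n$ it is $I$. We therefore assume $2\le k\le n-1$ and put

$$
m=\min(k,n-k),\qquad a=\frac{k-1}{n-1},\qquad b=\frac{n-k}{n(n-1)},\qquad F=aI+bJ.
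$$

Then $a,b>0$, $a+nb=1$ and $a+b=k/n$, so $F$ is feasible.

The feasible set is compact. Let $X^*$ be a minimizer and set $\Delta=\langle L,F-X^*\rangle\ge0$. Given $0<\epsilon<1$, a matrix $X$ is **$\epsilon$-optimal** if it is feasible for (1) and

$$
\langle L,X-X^*\rangle\le\epsilon\Delta. \tag{2}
$$

This is the criterion used in [5, 8, 13]. As in [5, 8], we work in real arithmetic and count an $n\times n$ symmetric eigendecomposition as $O(n^3)$ operations.

## 4 SDP Conversion

**Conversion to a Homogeneous Problem.** Our variables are a matrix $Y$ and a scale $t$, ranging over the cone

$$
Q=\{(Y,t)\in\mathbb S^n\times\mathbb R:\ t\ge0,\ \ Y_{ij}\ge0\text{ for all }i\ne j\}.
$$

For $Y\in\mathbb S^n$ define

$$
q=\frac1{n-k}\sum_{i\ne j}Y_{ij},\qquad \bar Y=Y-\frac{\operatorname{Tr}Y}{n}I-bq\,(J-I),\qquad e=\bar Y\mathbf 1.
$$

The number $bq$ is the mean off-diagonal entry of $Y$. Thus $\bar Y$ is $Y$ with its diagonal and off-diagonal entries centered separately. Equivalently, it is the orthogonal projection of $Y$ onto $\{I,J\}^\perp$. In particular, $\operatorname{Tr}\bar Y=0$ and $\mathbf 1^Te=0$. We remove the row sums $e$ by setting

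$$
U=\bar Y-a\operatorname{diag}(e)-b\,(e\mathbf 1^T+\mathbf 1e^T). \tag{3}
$$

All of $q,\bar Y,e,U$ are linear in $Y$. Finally, define the residual $r=r(Y,t)\ge0$ by

$$
r^2=\big\|(\bar Y/a+tI)_-\big\|^2+\|e\|^2+(q-t)^2. \tag{4}
$$

**Lemma 1.** *Let $X$ be feasible for (1). Then $(Y,t)=(X-\frac knI,\,1)$ lies in $Q$ and satisfies $U=X-F$, $r=0$ and $\|(Y,t)\|^2\le2m$.*

*Proof.* The off-diagonal entries of $Y$ are nonnegative and sum to $n-k$, and $\operatorname{Tr}Y=0$. Hence $q=1$, $\bar Y=X-F$, $e=0$ and $U=X-F$.

Next, $\bar Y+aI=X-bJ$. This matrix agrees with $X$ on $\mathbf 1^\perp$ and has eigenvalue $1-nb=a$ on $\mathbf 1$. It is therefore positive semidefinite, and $r=0$.

Since $X$ is stochastic and positive semidefinite, its eigenvalues lie in $[0,1]$, so $\|X\|^2\le\operatorname{Tr}X=k$. Thus $\|Y\|^2=\|X\|^2-k^2/n\le k(n-k)/n\le m$, while $t^2=1\le m$. □

**Recovery of a Feasible Solution.** Conversely, every point of $Q$ yields a feasible matrix once its scale is increased by $2r$. The reason is that the two corrections in (3) carry the same weights $a$ and $b$ as the two terms of $F$.

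**Lemma 2.** *Let $(Y,t)\in Q$ and $s=t+2r$. If $s>0$, then $F+U/s$ is feasible for (1). If $s=0$, then $U=0$.*

*Proof.* Put $Z=sF+U$. From $\operatorname{Tr}\bar Y=0$ and $\mathbf 1^Te=0$ we get $\operatorname{Tr}U=0$ and $U\mathbf 1=(1-a-nb)e=0$. Hence $\operatorname{Tr}Z=sk$ and $Z\mathbf 1=s\mathbf 1$.

For a unit vector $v\perp\mathbf 1$, definition (4) gives $v^T\bar Yv\ge-a(t+r)$ and $|e_i|\le r$. Therefore

$$
v^TZv=as+v^T\bar Yv-a\sum_ie_iv_i^2\ \ge\ a(s-t-2r)=0.
$$

Together with $Z\mathbf 1=s\mathbf 1$, this shows $Z\succeq0$. In particular, the diagonal of $Z$ is nonnegative.

For $i\ne j$, Cauchy–Schwarz and (4) give $(q-t)+e_i+e_j\le\sqrt3\,r$. Therefore

$$
Z_{ij}=Y_{ij}+b\big(2r-(q-t)-e_i-e_j\big)\ge0.
$$

If $s>0$, we have shown that $Z/s$ is feasible. If $s=0$, then $U=Z$ is positive semidefinite with trace zero, so it vanishes. □

## 5 Algorithm

### 5.1 The Penalty Function

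The algorithm minimizes over $Q$ the function

$$
\Phi(Y,t)=\langle L,U\rangle+\frac{t^2}2+\frac{2r^2}{\epsilon}. \tag{5}
$$

Set $\kappa=3(n/m+\sqrt n)$ and $\beta=5\kappa^2/\epsilon$.

**Lemma 3.** *The function $\Phi$ is convex. Its gradient is $\beta$-Lipschitz and can be evaluated in $O(n^3)$ operations.*

*Proof.* The residual $r$ is the distance from

$$
\mathcal A(Y,t):=(\bar Y/a+tI,\ e,\ q-t)
$$

to the convex cone $\mathbb S^n_+\times\{0\}\times\{0\}$. We have $\|\bar Y\|\le\|Y\|$, $\|e\|\le\sqrt n\,\|Y\|$ and $|q|\le\frac n{n-k}\|Y\|$. Also $1/a\le2n/k$. So the linear map $\mathcal A$ has operator norm at most

$$
\frac{2n}k+\sqrt n+\sqrt n+\frac n{n-k}+1\le\kappa.
$$

It follows that $\Phi$ is convex and that its gradient has Lipschitz constant at most $1+4\kappa^2/\epsilon\le\beta$.

To evaluate the gradient, compute $M=(\bar Y/a+tI)_-$ by one eigendecomposition, and put

$$
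g_i=\tfrac4\epsilon e_i-aL_{ii}-2b(L\mathbf 1)_i,\qquad G=L+\tfrac4{\epsilon a}M+\tfrac12(g\mathbf 1^T+\mathbf 1g^T).
$$

Centering is self-adjoint, so the chain rule gives

$$
\nabla_Y\Phi=\bar G+\frac{4(q-t)}{\epsilon(n-k)}(J-I),\qquad \partial_t\Phi=t+\frac4\epsilon(\operatorname{Tr}M+t-q).
$$

Everything other than $M$ costs $O(n^2)$ operations. □

### 5.2 The Accelerated Scheme

Step 2 below is Nesterov's accelerated method [11], in the form of Auslender and Teboulle [2] with the step sizes of Lan [6]. The projection $P_Q$ simply replaces negative off-diagonal entries, and a negative $t$, with zero.

**Algorithm 1: Homogeneous penalty method for the Peng-Wei SDP**

1. Input: $L$, $k$ and $\epsilon$. Set $N=\lceil7\kappa\sqrt m/\epsilon\rceil$ and $x_0=z_0=(0,0)\in Q$.
2. Iteration: **for** $j=1,\dots,N$, with $\theta=2/(j+1)$,

   (a) $y_j=(1-\theta)x_{j-1}+\theta z_{j-1}$;

   (b) $z_j=P_Q\big(z_{j-1}-\frac j{2\beta}\nabla\Phi(y_j)\big)$;

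   (c) $x_j=(1-\theta)x_{j-1}+\theta z_j$.
3. At $(Y,t)=x_N$, compute $U$ and $s=t+2r$. Output $X=F+U/s$ if $s>0$, and $X=F$ otherwise.

## 6 Computational Complexity

We first recall the standard rate of the accelerated method and include its proof.

**Lemma 4.** *The point $x_N$ lies in $Q$, and $\Phi(x_N)\le\Phi(w)+2\beta\|w\|^2/N^2$ for every $w\in Q$.*

*Proof.* Each $x_j$ is a convex combination of points of $Q$. Let $d_j=\|w-z_j\|^2$, and let $\ell$ be the linearization of $\Phi$ at $y_j$. The point $z_j$ minimizes the strongly convex function $\ell(z)+\frac\beta j\|z-z_{j-1}\|^2$ over $Q$. Hence

$$
\ell(z_j)+\tfrac\beta j\|z_j-z_{j-1}\|^2\le\ell(w)+\tfrac\beta j(d_{j-1}-d_j).
$$

Using $x_j-y_j=\theta(z_j-z_{j-1})$, then $\theta/2\le1/j$ and $\ell\le\Phi$, we obtain

$$
\begin{aligned}
\Phi(x_j)&\le(1-\theta)\ell(x_{j-1})+\theta\Big(\ell(z_j)+\tfrac{\beta\theta}2\|z_j-z_{j-1}\|^2\Big)\\
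&\le(1-\theta)\Phi(x_{j-1})+\theta\Phi(w)+\tfrac{\theta\beta}j(d_{j-1}-d_j).
\end{aligned}
$$

With $\delta_j=\Phi(x_j)-\Phi(w)$, this reads

$$
j(j+1)\delta_j\le(j-1)j\,\delta_{j-1}+2\beta(d_{j-1}-d_j).
$$

Summing over $j$ gives $N(N+1)\delta_N\le2\beta\|w\|^2$. □

**Theorem 5.** *For every $L\in\mathbb S^n$, $2\le k\le n-1$ and $0<\epsilon<1$, Algorithm 1 outputs an $\epsilon$-optimal solution of the Peng-Wei SDP. The number of arithmetic operations is*

$$
O\!\left(\frac{n^3}{\epsilon}\Big(\frac n{\sqrt m}+\sqrt{nm}\Big)\right),\qquad m=\min(k,n-k),
$$

*with an absolute implied constant. In particular it is $O(n^4/\epsilon)$, and hence $O(n^4\sqrt{\log n}/\epsilon)$.*

*Proof.* The output is feasible by Lemma 2. Each iteration costs $O(n^3)$ operations by Lemma 3, as does Step 3. The operation count follows from

$$
N=\Big\lceil\frac{21}{\epsilon}\Big(\frac n{\sqrt m}+\sqrt{nm}\Big)\Big\rceil\le\Big\lceil\frac{42n}\epsilon\Big\rceil .
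$$

It remains to prove (2). Take $w=\Delta\cdot(X^*-\frac knI,\,1)$. By Lemma 1 and homogeneity, this point lies in $Q$ and has $U=\Delta(X^*-F)$, $t=\Delta$ and $r=0$. Thus $\Phi(w)=-\Delta^2/2$, and $\|w\|^2\le2m\Delta^2$. Lemma 4 and the choice of $N$ give

$$
\Phi(x_N)\le-\frac{\Delta^2}2+\frac{20\kappa^2m}{\epsilon N^2}\Delta^2\le-\frac{1-\epsilon}2\Delta^2. \tag{6}
$$

Now let $U,t,r,s$ be the values at $x_N$. By Cauchy–Schwarz, $s^2\le(1+\epsilon)(t^2+4r^2/\epsilon)$. Since $1/(1+\epsilon)\ge1-\epsilon$, it follows that

$$
\Phi(x_N)\ge\langle L,U\rangle+\frac{1-\epsilon}2s^2. \tag{7}
$$

Combining (6) and (7),

$$
-\langle L,U\rangle\ \ge\ (1-\epsilon)\,\frac{s^2+\Delta^2}2\ \ge\ (1-\epsilon)\,s\Delta. \tag{8}
$$

If $s>0$, dividing by $s$ gives $\langle L,F-X\rangle\ge(1-\epsilon)\Delta$, which is (2). If $s=0$, then $U=0$ by Lemma 2. The first inequality in (8) then forces $\Delta=0$, so the output $F$ is optimal. □

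**Remark.** Two factors that are left out of the count in [8] do not arise here. The iteration bound in [8, Lemma 10] contains a logarithmic term depending on the starting point, which is dropped in Theorem 11. Also, the diameter estimate [8, (34)] is derived only for the $n\times n$ block of the lifted matrix. The remaining block holds the ratios $X_{ij}/F_{ij}$, whose Euclidean norm is at least $(n-1)\sqrt k$ when $X$ represents $k$ clusters of equal size.

## 7 Conclusion

The complexity bound of [8] follows from an explicit rounding formula and the basic convergence rate of the accelerated gradient method. The resulting algorithm starts at zero, has a single loop, and uses step sizes that do not depend on the data. For every $k$, it returns an exactly feasible $\epsilon$-optimal matrix after $O(n/\epsilon)$ eigendecompositions. When $k$ is of order $\sqrt n$, Theorem 5 gives the smaller total cost $O(n^{15/4}/\epsilon)$. We have not determined whether a similar saving is possible for bounded $k$.
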